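# Sequence Reconstruction for Sticky Insertion/Deletion Channels with Unknown Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(t,s)$-sticky-insdel channel makes at most $t$ sticky insertions and at most $s$ sticky deletions. Pham, Chee, Cai and Vu determined how many distinct outputs are needed to reconstruct a word with $r$ runs when the decoder knows $t$ and $s$. We ask what is lost when it does not. We show that no extra output is needed if the decoder knows the length of the word instead. If $t,s\le T$, where $1\le T\le\max\{r/2-3,(r/30)^3\}$, then the length modulo 3 is enough, and no single bit about the word is enough. In this range we also determine exactly which numbers of outputs can be achieved without side information. For $r\ge100$ and every $T\ge1$, we prove that the least number of values the side information must take is $\Theta(1+\sqrt{T/r^3})$. Our decoders are based on sorting the observed run lengths.

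## I. Introduction

In Levenshtein's reconstruction problem [1], a receiver must recover a word from several distinct noisy copies. Sticky errors change the lengths of the runs of a word but neither create nor destroy a run. They model timing errors in nanopore sequencers [2] and in racetrack memories [3]. Reconstruction from sticky insertions alone is covered by the work of Yehezkeally and Schwartz on tandem duplications [4]. Pham, Chee, Cai and Vu [5] allowed at most $t$ sticky insertions and $s$ sticky deletions, and found the exact number $N_{t,s}(r)+1$ of outputs needed for words with $r$ runs.

The decoder of [5] is built from $t$ and $s$. In this it differs from the majority decoder for substitutions, which needs no channel parameter. The dependence is essential: the two outputs $001$ and $0001$ determine the input $001$ when $(t,s)=(1,0)$, and the input $0001$ when $(t,s)=(0,1)$. Since a receiver may not know whether its device tends to lengthen or to shorten runs, we ask whether one decoder can serve all these channels, each with its own optimal number of outputs.

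To our knowledge this question has not been studied. The closest model is that of Horovitz and Yaakobi [6], in which outputs come from channels with different, but prescribed, error bounds. Other variants allow a list of answers [7], [8], or use the distances between the outputs [9]. Our question is a combinatorial counterpart of the compound channel [10], and we measure side information by a colouring, as Witsenhausen did [11].

Suppose that $t,s\le T$, and put
$$T_0(r)=\max\{r/2-3,\ (r/30)^3\}.$$
We first study intersections of two balls with different radii. For $T\le T_0(r)$, only one kind of ambiguity survives the thresholds of [5]: an insertion is traded for a deletion, and one or two runs change by one symbol. It follows that, for $1\le T\le T_0(r)$, exactly $\log_2 3$ bits about the word replace knowledge of the channel. The cubic range has the right order, because for $r\ge100$ the number of bits needed is $\log_2(1+\sqrt{T/r^3})+O(1)$. The full length suffices for all $r,t,s$, and this extends to codes of any minimum distance $d\le r/2$.

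Next, for $T\le T_0(r)$, we describe all thresholds that are achievable without side information. In particular, among the channels with a given total $t+s\le r-2$, only one needs extra outputs, and we compute how many. We end with the decoding algorithms.

## II. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$ and $[0:T]=\{0,\dots,T\}$. Fix an alphabet with at least two symbols, and let $J_r^*$ be the set of words with $r$ runs. For $\mathbf x=c_1^{u_1}\cdots c_r^{u_r}\in J_r^*$, write $\phi(\mathbf x)=(u_1,\dots,u_r)$ and $|\mathbf x|=\sum_i u_i$.

Put $(a)_+=\max\{a,0\}$. For an integer vector $\mathbf v$, let $\mathbf v^+=\sum_i(v_i)_+$ and $\mathbf v^-=\sum_i(-v_i)_+$. Define
$$\mathcal A^r_{t,s}=\{\mathbf v\in\mathbb Z^r:\mathbf v^+\le t,\ \mathbf v^-\le s\},\qquad A_{t,s}(r)=|\mathcal A^r_{t,s}|,$$
with $A_{t,s}(0)=1$ for $t,s\in\mathbb N$. The ball $\mathcal B_{t,s}(\mathbf x)$ of possible outputs consists of the words $\mathbf y\in J_r^*$ that have the run symbols of $\mathbf x$ and satisfy $\phi(\mathbf y)-\phi(\mathbf x)\in\mathcal A^r_{t,s}$.

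By [5, Theorem 2], the largest intersection of two $(t,s)$-balls with distinct centres in $J_r^*$ has size
$$N_{t,s}(r)=A_{t,s}(r)-A_{t,s}(r-1)=|\{\mathbf v\in\mathcal A^r_{t,s}:v_1\ne0\}|.\tag{1}$$
Thus an informed decoder needs $N_{t,s}(r)+1$ outputs. Both $A$ and $N$ are symmetric and nondecreasing in $t,s$. We write the generating function from [5] as
$$f_r=\sum_{t,s}A_{t,s}(r)x^ty^s=\frac{g^r}{(1-x)(1-y)},\qquad g=1+X+Y=\frac{1-xy}{(1-x)(1-y)},$$
where $X=x/(1-x)$ and $Y=y/(1-y)$.

We will use the inequalities
$$N_{t+1,s}(r)\ge A_{t,s}(r),\qquad N_{t+2,s}(r)+N_{t,s}(r)\ge2A_{t,s}(r).\tag{2}$$
The first follows from the injection that adds 1 to $v_1$ whenever $v_1\ge0$. Applying it twice gives
$$N_{t+2,s}(r)\ge A_{t+1,s}(r)=N_{t+1,s}(r)+A_{t+1,s}(r-1)\ge A_{t,s}(r)+A_{t,s}(r-1),$$
which is the second.

A *hint* is a function $H$ on $J_r^*$. A function $M:[0:T]^2\to\mathbb N$ is *achievable with $H$* if a single decoder returns $\mathbf x$ from $(\mathcal Y,H(\mathbf x))$ whenever
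$$\mathcal Y\subseteq\mathcal B_{t,s}(\mathbf x)\quad\text{and}\quad|\mathcal Y|>M(t,s)\qquad\text{for some }t,s\in[0:T].$$
This holds if and only if
$$|\mathcal B_{t,s}(\mathbf x)\cap\mathcal B_{t',s'}(\mathbf x')|\le\max\{M(t,s),M(t',s')\}\tag{3}$$
for all $t,s,t',s'\in[0:T]$ and all $\mathbf x\ne\mathbf x'$ with $H(\mathbf x)=H(\mathbf x')$. Indeed, (3) says that no set $\mathcal Y$ is a legal input for two such words.

We call $(\mathbf x,t,s)$ and $(\mathbf x',t',s')$ a *conflict* if $\mathbf x\neq\mathbf x'$ and the left side of (3) exceeds both $N_{t,s}(r)$ and $N_{t',s'}(r)$.

It is convenient to add a coordinate, as in Kovačević's treatment of these shapes in the lattices $A_n$ [12]. For $m\ge2$, let
$$\mathcal D^m_{t,s}=\Big\{\mathbf v\in\mathbb Z^m:\sum_iv_i=t-s,\ \mathbf v^+\le t\Big\}.$$
Here $\mathbf v^+\le t$ is equivalent to $\mathbf v^-\le s$. Deleting any one coordinate maps $\mathcal D^m_{t,s}$ bijectively onto $\mathcal A^{m-1}_{t,s}$. The inverse inserts the entry $(t-\mathbf v^+)-(s-\mathbf v^-)$.

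For $\mathbf x,\mathbf x'$ with the same run symbols, define the *offset*
$$\mathbf w=(w_0,\ \phi(\mathbf x')-\phi(\mathbf x))\in\mathbb Z^{r+1},$$
where $w_0$ is chosen so that
$$\sum_iw_i=(t-t')+(s'-s).\tag{4}$$
Then
$$|\mathcal B_{t,s}(\mathbf x)\cap\mathcal B_{t',s'}(\mathbf x')|\le|\mathcal D^{r+1}_{t,s}\cap(\mathbf w+\mathcal D^{r+1}_{t',s'})|,\tag{5}$$
with equality if every run of $\mathbf x$ is longer than $s$.

## III. Intersections of Balls with Different Radii

Put $K_{a,b}(r)=A_{a,b}(r)+A_{a,b}(r-1)$. The purpose of this section is to prove the following description of conflicts.

**Theorem 1.** *Let $r\ge2$, and consider a conflict with $t,s,t',s'\le T$. After possibly exchanging its two sides, $\phi(\mathbf x')\ge\phi(\mathbf x)$ in every coordinate, and one of the following holds.*

1. *We have $(t,s)=(a+1,b)$ and $(t',s')=(a,b+1)$ for some $a,b$, and $\mathbf x'$ arises from $\mathbf x$ by lengthening one or two runs by one symbol each. The two balls share at most $K_{a,b}(r)$ words.*
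2. *We have $T>T_0(r)$, and at most six runs have equal lengths in $\mathbf x$ and $\mathbf x'$. If $r\ge100$, corresponding run lengths differ by less than $1+228\sqrt{T/r^3}$.*

Call $\mathbf w\in\mathbb Z^m$ *$T$-safe* if, for all $t,s,t',s'\in[0:T]$,
$$2\,|\mathcal D^m_{t,s}\cap(\mathbf w+\mathcal D^m_{t',s'})|\le N_{t,s}(m-1)+N_{t',s'}(m-1).\tag{6}$$
In checking (6) we may assume (4), since otherwise the intersection is empty. Safety is invariant under permuting coordinates. By (5), the offset of a conflict is not $T$-safe.

The advantage of the additive bound (6) is that it passes from short vectors to long ones (Lemma 1). Lemmas 2, 3 and 4 then supply three families of safe vectors.

**Lemma 1.** *If the restriction of $\mathbf w$ to a set of at least two coordinates is $T$-safe, then so is $\mathbf w$.*

*Proof.* Choose a coordinate $i$ in that set. By (1), the right side of (6) counts the points of $\mathcal D^m_{t,s}$ with $v_i\ne0$, plus the points of $\mathbf w+\mathcal D^m_{t',s'}$ with $v_i\ne w_i$.

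Fix the entries $\mathbf p$ of $\mathbf v$ outside the set. The corresponding section of $\mathcal D^m_{t,s}$ is $\mathcal D_{t-\mathbf p^+,s-\mathbf p^-}$, which is empty if either parameter is negative. The section of the second ball has the same form, translated by the restriction of $\mathbf w$. No parameter increases, so (6) holds in each section. Sum over $\mathbf p$. ∎

**Lemma 2.** *If $|w_1-w_2|\ge2$, then $(w_1,w_2)$ is $T$-safe for every $T$.*

*Proof.* Projecting to the first coordinate gives the integer intervals $[-s,t]$ and $[w_1-s',w_1+t']$. By (4), the sums of their endpoints differ by $w_1-w_2$. Hence their symmetric difference has at least two elements. Twice their intersection size is therefore at most $(t+s)+(t'+s')$, which is (6). ∎

**Lemma 3.** *The vector $\mathbf w=(1,1,1,0,0,0,0,0,0,0)$ is $T$-safe for every $T$.*

*Proof.* Let $I$ be the size of the intersection in (6). By (4), $(t-t')+(s'-s)=3$. The reflection $\mathbf v\mapsto\mathbf w-\mathbf v$ replaces $(t,s,t',s')$ by $(s',t',s,t)$, so we may assume $t-t'\ge2$. If $s'\le s$, then $I\le A_{t',s'}(9)$, and (2) gives (6).

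It remains to treat $(t,s)=(a+2,b)$ and $(t',s')=(a,b+1)$. Define a linear functional on Laurent polynomials by $\Lambda(X^kY^l)=\binom ak\binom bl$, which is zero if $k<0$ or $l<0$. For a polynomial $P(X,Y)$, the number $\Lambda(P)$ is the coefficient of $x^ay^b$ in $P/((1-x)(1-y))$. Thus $N_{a,b}(9)=\Lambda((X+Y)g^8)$, and Pascal's rule gives
$$N_{a+2,b}(9)+N_{a,b+1}(9)=\Lambda\Big(\big((1+X^{-1})^2+1+Y^{-1}\big)(X+Y)g^8\Big).$$

After deleting the first coordinate, $I$ counts the vectors
$$\mathbf v\in\mathcal A^9_{a+2,b}\cap\big((1,1,0,\dots,0)+\mathcal A^9_{a,b+1}\big).$$
Obtain $\boldsymbol\xi$ from $\mathbf v$ by subtracting 1 from each positive entry among $v_1,v_2$. The conditions become $\boldsymbol\xi^+\le a$ and $\boldsymbol\xi^-\le b$, with $b$ replaced by $b-1$ when $v_1,v_2\le0$. Splitting by the number of positive entries among $v_1,v_2$, we get
$$I=\Lambda\Big(g^7\big((1+X)^2+2(1+X)(1+Y)+Y(1+Y)\big)\Big).$$

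Subtracting, we find $N_{a+2,b}(9)+N_{a,b+1}(9)-2I=\Lambda(g^7R)$, where, with $z=Y/X$,
$$zR=XU+V+X^{-1}z(1+z),\qquad U=1-2z+z^2+2z^3,\qquad V=1-2z+4z^2+z^3.$$
It suffices to show that $zg^7R$ has nonnegative coefficients. Since $g=1+X(1+z)$, its coefficient of $X^j$, for $-1\le j\le8$, is
$$C_j=\binom7{j-1}(1+z)^{j-1}U+\binom7j(1+z)^jV+\binom7{j+1}z(1+z)^{j+2}.$$
Clearly $C_{-1}$ has nonnegative coefficients, and all constant terms are nonnegative.

Let $0\le i\le7$ and $e\ge4$. The coefficient of $z^e$ in $(1+z)^iV$ is nonnegative because $2\binom i{e-2}\ge\binom i{e-1}$. In $(1+z)^iU$ it is nonnegative for $e\ge6$ because $\binom i{e-3}\ge\binom i{e-1}$. For $e=4$ its values are $0,2,5,7,7,5,2,0$, and for $e=5$ they are $0,0,2,7,14,21,26,28$. The remaining coefficients of $C_j$ are as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $z$ | 5 | 12 | 28 | 70 | 126 | 140 | 92 | 33 | 5 |
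| $z^2$ | 18 | 78 | 154 | 168 | 126 | 98 | 78 | 39 | 8 |
| $z^3$ | 8 | 100 | 378 | 672 | 630 | 308 | 70 | 8 | 2 |

All of them are positive. ∎

The constant vectors are the source of the cubic bound.

**Lemma 4.** *Let $k\ge1$ and $m\ge48$. The vector $\mathbf w=(k,\dots,k)\in\mathbb Z^m$ is $T$-safe whenever*
$$960\,T\le\binom{k+1}2(m-17)^3.$$

*Proof.* Put $n=m-2$, $a=t'$ and $b=s$. For $\mathbf v\in\mathbb Z^n$, let $\ell$ and $\ell'$ be the numbers of ways to append two entries and obtain a point of $\mathcal D^m_{t,s}$ and of $\mathbf w+\mathcal D^m_{t',s'}$, respectively. By (1), $N_{t,s}(m-1)=\sum_{\mathbf v}(\ell-1)_+$, and likewise for $\ell'$. So it suffices to prove
$$\sum_{\mathbf v}\gamma(\mathbf v)\ge0,\qquad\text{where }\gamma=(\ell-1)_++(\ell'-1)_+-2\min\{\ell,\ell'\}.$$

Define
$$i=a-\sum_\mu(v_\mu-k)_+,\qquad j=b-\mathbf v^-,\qquad \delta=t-t'-k-\sum_\mu\min\{(v_\mu)_+,k\}.$$
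By (4), the parameters left for the last two entries are $(i+k+\delta,\,j)$ in the first ball and $(i,\,j+k-\delta)$ in the second. Hence $\ell=i+j+k+\delta+1$ if the first pair is nonnegative, and $\ell=0$ otherwise. Similarly, $\ell'=i+j+k-\delta+1$ if the second pair is nonnegative, and $\ell'=0$ otherwise.

Call $\mathbf v$ *admissible* if $i,j\ge0$, and a *tie* if in addition $\delta=0$. Ties have $\gamma=-2$, and all other vectors have $\gamma\ge0$. For admissible $\mathbf v$,
$$\gamma=\begin{cases}i+j+k+|\delta|&\text{if }\delta>j+k\text{ or }-\delta>i+k,\\ 2|\delta|-2&\text{otherwise.}\end{cases}$$
Consequently, an admissible vector that is not a tie satisfies
$$\gamma\ge2\cdot\mathbf 1[k\ge2,\ |\delta|\ge2]+2\cdot\mathbf 1[|\delta|=2k]+(i+1)\mathbf 1[\delta>j+k]+(j+1)\mathbf 1[-\delta>i+k].\tag{7}$$
To check (7) in the first case, note that its first two terms sum to at most $2k$. In the second case, note that they are both nonzero only if $|\delta|\ge4$.

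We show that the terms of (7), summed over admissible vectors, pay 2 for every tie. Call an entry *low* if it is at most $0$, *high* if it is at least $k$, and *middle* otherwise.

*Ties with at least four middle entries.* Here $k\ge2$. Group vectors by the positions and values of their entries outside $[0:k]$. Both $i$ and $j$ are constant on a group. For a uniformly random member of a group containing such a tie, $\delta$ is a constant minus a sum of at least four independent uniform variables on $[0:k]$. Each value of $\delta$ has probability at most $1/(k+1)\le1/4$ if $k\ge3$, and at most $19/81<1/4$ if $k=2$. Hence $\Pr(|\delta|\ge2)\ge1/4\ge\Pr(\delta=0)$. The first term of (7) pays for these ties.

*Ties with at least twelve low and twelve high entries.* Group admissible vectors by the positions and values of their middle entries. In a group with $L$ other positions, the number of vectors with $l$ low and $h=L-l$ high entries is
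$$W_l=\binom Ll\binom{a+h}h\binom{b+l}l=\binom Ll^2\frac{(a+h)!\,(b+l)!}{L!\,a!\,b!}.$$
Within the group, $\delta$ depends only on $l$ and increases by $k$ when $l$ increases by one. So the ties have a single value of $l$, and the vectors with $l\pm2$ low entries have $|\delta|=2k$. Factorials are log-convex, so for $l,h\ge12$,
$$W_{l-2}+W_{l+2}\ge2\sqrt{W_{l-2}W_{l+2}}\ge\frac{2\,l(l-1)h(h-1)}{(l+1)(l+2)(h+1)(h+2)}W_l\ge2\Big(\frac{132}{182}\Big)^2W_l>W_l.$$
The second term of (7) pays for these ties.

*The remaining ties.* Each has at most 14 entries that are not high, or at most 14 entries that are not low. We pay for the first kind with the third term of (7). The reflection $v_\mu\mapsto k-v_\mu$ exchanges the roles of $(a,i,\delta)$ and $(b,j,-\delta)$, so the fourth term pays for the second kind in the same way.

Fix $\nu\le14$ and put $h=n-\nu$. For a vector with $h$ high entries, $j$ and $\delta$ depend only on the sequence $\boldsymbol\zeta$ of its $\nu$ other entries. Let $F$ be the number of such sequences with $j\ge0$ and $\delta=0$. The number of ties with $h$ high entries is
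$$\binom n\nu F\binom{a+h}h.\tag{8}$$

To each of these $F$ sequences append $(z_1,\,z_2-j)$, where $z_1,z_2\in\mathbb N$ and $z_1+z_2\le k-1$. This produces $F\binom{k+1}2$ distinct sequences of $\nu+2$ entries, none of them high. A vector whose non-high entries form such a sequence has parameters
$$j^*=\min\{j,z_2\}\ge0,\qquad\delta^*=2k-z_1-(z_2-j)_+.$$
Thus $\delta^*-j^*=2k-z_1-z_2>k$, and the third term of (7) applies whenever $i\ge0$. The sum of $i+1$ over the values of the $h-2$ high entries with $i\ge0$ is $\binom{a+h-1}{h-1}$. Therefore the vectors with $h-2$ high entries contribute at least
$$\binom n{\nu+2}F\binom{k+1}2\binom{a+h-1}{h-1}$$
through that term. The ratio of this number to (8), when $F>0$, is
$$\frac{\binom{k+1}2h^2(h-1)}{(\nu+1)(\nu+2)(a+h)}.$$
Since $h\ge m-16\ge32$, the numerator is at least $960h$. By hypothesis it is also at least $960T\ge960a$. The denominator is at most $240(a+h)$, so the ratio is at least 2. Different values of $\nu$ use different vectors, and every tie is paid for. ∎

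*Proof of Theorem 1.* The offset $\mathbf w$ is nonzero and not $T$-safe. By Lemmas 1 and 2, any two of its entries differ by at most one. Exchanging the sides negates $\mathbf w$, so we may assume $\mathbf w\ge0$.

Suppose that $\mathbf w$ has at most two nonzero entries. As $r+1\ge3$, they equal 1. By (4), $(t-t')+(s'-s)\in\{1,2\}$. If $s'\le s$, then $t>t'$, and (2) bounds the intersection by $A_{t',s'}(r)\le N_{t,s}(r)$, a contradiction. The case $t\le t'$ is symmetric. Hence $(t,s)=(a+1,b)$, $(t',s')=(a,b+1)$, and $\mathbf w$ has exactly two ones.

Delete a coordinate holding one of them, and number the other coordinate 1. With $\mathbf e_1=(1,0,\dots,0)$, the intersection on the right of (5) becomes
$$\mathcal A^r_{a+1,b}\cap(\mathbf e_1+\mathcal A^r_{a,b+1})=\{\mathbf v\in\mathcal A^r_{a,b}:v_1\le0\}\ \sqcup\ \{\mathbf v+\mathbf e_1:\mathbf v\in\mathcal A^r_{a,b},\ v_1\ge0\}.\tag{9}$$
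Its size is $K_{a,b}(r)$, so the first alternative holds.

Now suppose that $\mathbf w$ has at least three nonzero entries. By Lemmas 1 and 3, it has at most six zeros. Thus (4) gives $2T\ge\max\{3,r-5\}$. This implies $T>T_0(r)$ for $r<100$, since $T_0(r)<1$ for $r<8$ and $T_0(r)=r/2-3$ for $8\le r<100$.

For $r\ge100$, some value $k\ge1$ occurs $m\ge(r+1)/2$ times in $\mathbf w$. Then $m\ge48$ and $m-17\ge r/3$. Lemmas 1 and 4 force
$$\binom{k+1}2<\frac{25920\,T}{r^3}.$$
It follows that $T>(r/30)^3$ and $k<228\sqrt{T/r^3}$. Every entry of $\mathbf w$ is at most $k+1$, so the second alternative holds. ∎

## IV. Minimum Amount of Side Information

Let $\chi(r,T)$ be the least number of values of a hint with which the informed thresholds $M(t,s)=N_{t,s}(r)$ are achievable on $[0:T]^2$. By (3), a hint has this property exactly when it separates the two words of every conflict.

**Theorem 2.** *Let $r\ge2$ and $T\ge1$.*

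1. *We have $\chi(r,T)\ge\max\{3,\sqrt{2T/r^3}\}$.*
2. *If $T\le T_0(r)$, then $\chi(r,T)=3$, and $|\mathbf x|\bmod3$ is an optimal hint.*
3. *If $r\ge100$, then $\chi(r,T)\le24+4800\sqrt{T/r^3}$.*

### A. Lower bound

Take three words that differ only in their first two run lengths, which are $(1,1)$, $(2,1)$ and $(2,2)$. For any two of them, the $(1,0)$-ball of the shorter and the $(0,1)$-ball of the longer share two words. Since $N_{1,0}(r)=N_{0,1}(r)=1$, all three need different hints.

Next, fix the run symbols and consider the words with run lengths $(j+1,\dots,j+1)$, for integers $0\le j\le\sqrt{2T/r^3}$. It suffices to show that any two of them occur in a conflict. Let their run lengths differ by $k$, so that $T\ge k^2r^3/2\ge kr$. Use the channel $(T,0)$ for the shorter word and $(T-kr,k)$ for the longer. The offset is $(k,\dots,k)$, and equality holds in (5).

The set $\mathcal D^{r+1}_{T,0}$ consists of the nonnegative vectors with sum $T$. The second ball is its subset defined by $\sum_i(k-v_i)_+\le k$. So the intersection is the whole second ball, whose size exceeds $N_{T-kr,k}(r)$.

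A vector of the first ball outside the second has at least two entries below $k$. The number of such vectors is at most
$$\binom{r+1}2k^2\binom{T+r-2}{r-2}=\frac{k^2(r^3-r)}{2(T+r-1)}\,A_{T,0}(r-1)<A_{T,0}(r-1).$$
By (1), the intersection size also exceeds $N_{T,0}(r)$. This proves part 1.

### B. Upper bound

In a conflict of the first kind in Theorem 1, the lengths differ by 1 or 2. For $T\le T_0(r)$ there are no other conflicts, which proves part 2.

For $r\ge100$, put $E=1+\lfloor228\sqrt{T/r^3}\rfloor$ and
$$H(\mathbf x)=\big(|\mathbf x|\bmod3,\ \ (u_1+\dots+u_7)\bmod(7E+1)\big).$$
In a conflict of the second kind, each of the first seven runs grows by between $0$ and $E$ symbols, and at least one of them grows. So $H$ separates every conflict. It takes at most $21E+3\le24+4800\sqrt{T/r^3}$ values, which proves part 3. ∎

### C. Codes of fixed length

When the length is known, the same conclusion holds at the smaller thresholds of error-correcting codes. Define the distance between words of $J_r^*$ with equal length and equal run symbols as $\frac12\|\phi(\mathbf x)-\phi(\mathbf x')\|_1$. Let $N_{t,s}(r,d)$ be the largest intersection size of the $(t,s)$-balls of two such words at distance at least $d$.

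**Theorem 3.** *Let $1\le d\le r/2$. For any two such words at distance at least $d$, and all $t,s,t',s'\in\mathbb N$,*
$$2\,|\mathcal B_{t,s}(\mathbf x)\cap\mathcal B_{t',s'}(\mathbf x')|\le N_{t,s}(r,d)+N_{t',s'}(r,d).$$
*Hence a fixed-length code in $J_r^*$ of minimum distance $d$ can be decoded from more than $N_{t,s}(r,d)$ outputs without knowledge of $t$ and $s$.*

*Proof.* Write $\mathcal A=\mathcal A^r_{t,s}$, $\mathcal A'=\mathcal A^r_{t',s'}$ and $I(\mathbf p)=|\mathcal A\cap(\mathbf p+\mathcal A')|$. We balance $\mathbf p=\phi(\mathbf x')-\phi(\mathbf x)$, in the spirit of [7, Lemma 13].

If $p_i-p_j\ge2$, moving one unit from $p_i$ to $p_j$ does not decrease $I$. Indeed, on each line in direction $\mathbf e_i-\mathbf e_j$, the two sets are intervals centred where $v_i-v_j$ equals $0$ and $p_i-p_j$, and the move brings these centres closer.

Move units from positive to negative entries until $\mathbf p^+=\mathbf p^-=d$. While some entry has absolute value at least 2, there is a zero entry, because $r\ge2d$. Balance these two entries by one unit. We end with a vector $\mathbf p$ having $d$ entries $1$, $d$ entries $-1$ and all others zero. By permutation symmetry, $I(\mathbf p)=I(-\mathbf p)$.

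On the hyperplane $\sum_iv_i=e$, the set $\mathcal A$ is defined by $\mathbf v^+\le\min\{t,s+e\}$. So $\mathcal A$ and $\mathcal A'$ are nested there, and $\psi=\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal A'}$ does not change sign there. Since $\sum_ip_i=0$,
$$0\le\sum_{\mathbf v}\psi(\mathbf v)\psi(\mathbf v-\mathbf p)=|\mathcal A\cap(\mathbf p+\mathcal A)|+|\mathcal A'\cap(\mathbf p+\mathcal A')|-2I(\mathbf p).$$
Both intersections on the right are realised by words at distance $d$ with long runs. Their sizes are therefore at most $N_{t,s}(r,d)$ and $N_{t',s'}(r,d)$. ∎

## V. Minimum Number of Distinct Outputs without Side Information

We now give the decoder nothing but the outputs.

**Theorem 4.** *Let $1\le T\le T_0(r)$. A function $M:[0:T]^2\to\mathbb N$ is achievable without a hint if and only if $M(t,s)\ge N_{t,s}(r)$ for all $t,s\le T$, and*
$$\max\{M(a+1,b),\,M(a,b+1)\}\ge K_{a,b}(r)\qquad\text{for all }0\le a,b<T.\tag{10}$$

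*Proof.* Sufficiency follows from (3) and Theorem 1. The first condition is necessary by (1). For (10), take a word whose runs are longer than $b$, and lengthen its first run by one. By (5) and (9), the $(a+1,b)$-ball of the first word and the $(a,b+1)$-ball of the second share exactly $K_{a,b}(r)$ words. ∎

The next lemma shows that (10) matters only for nearly balanced channels.

**Lemma 5.** *Let $r\ge2$ and $\Delta=A_{a,b+1}(r-1)-A_{a,b}(r-1)$. Then*
$$r\big(K_{a,b}(r)-N_{a,b+1}(r)\big)=A_{a,b}(r-1)-(a-b-1)\Delta.\tag{11}$$
*This number is positive if $a\le b+1$. It is at most zero if $(r-1)(a-b-1)\ge a+b+2$.*

*Proof.* The generating functions of $K$ and $N$ are $(2+X+Y)f_{r-1}$ and $(X+Y)f_{r-1}$. Put $G=(1-y)f_{r-1}=g^{r-1}/(1-x)$. Then
$$K_{a,b}(r)-N_{a,b+1}(r)=[x^ay^{b+1}](Y-X)G,\qquad\Delta=[x^ay^{b+1}]G.$$
The operator $\theta=x\partial_x-y\partial_y$ satisfies $\theta g=(X-Y)g$, so $\theta G=(rX-(r-1)Y)G$. Hence $r(Y-X)G=yf_{r-1}-\theta G$. Comparing coefficients gives (11), and positivity for $a\le b+1$ follows from $\Delta\ge0$.

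Now let $a\ge b$ and $\Delta'=A_{a+1,b}(r-1)-A_{a,b}(r-1)$. Comparing coefficients of $x^{a+1}y^{b+1}$ in $\theta g^{r-1}=(r-1)(x-y)f_{r-1}$ shows that $\Delta\ge\Delta'$. The identity $\partial_yG=(r-1)(1+Y)f_{r-2}$ and its mirror image give
$$(b+1)\Delta+(a+1)\Delta'=(r-1)K_{a,b}(r-1).$$
Therefore $(a+b+2)\Delta\ge(r-1)A_{a,b}(r-1)$. Substituting in (11) proves the last claim. ∎

**Corollary 1.** *Let $1\le T\le T_0(r)$. There is a function $M$, achievable without a hint, with $M(t,s)=N_{t,s}(r)$ whenever $t\ne s+1$ and $(r-1)|t-s|>t+s$. For $t,s\le T$ with $1\le t+s\le r-2$, it satisfies*
$$M(t,s)-N_{t,s}(r)=\begin{cases}A_{s,s-1}(r-1)/r&\text{if }t=s,\\ A_{s,s+1}(r-1)/r&\text{if }t=s+1,\\ 0&\text{otherwise.}\end{cases}$$
*Conversely, for each $1\le e<2T$, every function achievable without a hint exceeds $N_{t,s}(r)$ at some pair with $t+s=e$.*

*Proof.* Assign the requirement (10) to $(a,b+1)$ if $a>b$, and to $(a+1,b)$ otherwise. That is, let $M(t,s)$ be the maximum of $N_{t,s}(r)$, of $K_{t,s-1}(r)$ if $t\ge s\ge1$, and of $K_{t-1,s}(r)$ if $1\le t\le s+1$. This function is achievable by Theorem 4.

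Lemma 5 and its mirror image give the stated cases of equality with $N_{t,s}(r)$. They also give $K_{s+1,s-1}(r)\le N_{s+1,s}(r)$ when $s\ge1$ and $2s+1\le r-2$. The two excesses are then (11) with $(a,b)=(s,s-1)$ and $(a,b)=(s,s)$.

For the converse, choose $a,b<T$ with $a+b=e-1$ and $|a-b|\le1$. By Lemma 5 and symmetry, $K_{a,b}(r)$ exceeds both $N_{a+1,b}(r)$ and $N_{a,b+1}(r)$. Now apply (10). ∎

For example, this decoder needs $2r+2$ outputs of the $(1,1)$-channel, where an informed decoder needs $2r+1$.

## VI. Reconstruction Algorithm

Write the vectors $\phi(\mathbf y)$, $\mathbf y\in\mathcal Y$, as the rows of a matrix, and sort each column separately in nondecreasing order. Call the result $S(\mathcal Y)$. The following lemma recasts the counting argument of [5, Lemmas 3 and 4] in a form in which the decoder needs no parameters.

**Lemma 6.** *If $\mathcal Y\subseteq\mathcal B_{t,s}(\mathbf x)$ and $|\mathcal Y|>N_{t,s}(r)$, then $\phi(\mathbf x)$ is a row of $S(\mathcal Y)$.*

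*Proof.* Let $n_-$ and $n_+$ count the vectors of $\mathcal A^r_{t,s}$ with $v_1<0$ and $v_1>0$. In column $j$, at most $n_-$ entries are below $u_j$ and at most $n_+$ are above it. Since $|\mathcal Y|>n_-+n_+$ by (1), row $n_-+1$ holds $u_j$. This row index does not depend on $j$. ∎

### A. Known length

**Algorithm 1.** *Input:* $\mathcal Y$ and $|\mathbf x|$.

1. Read the run symbols from any output, and compute $S(\mathcal Y)$.
2. Return the word whose run lengths form a row of $S(\mathcal Y)$ with sum $|\mathbf x|$.

**Theorem 5.** *For all $r\ge1$ and $t,s\in\mathbb N$, Algorithm 1 recovers $\mathbf x$ from any set of more than $N_{t,s}(r)$ words of $\mathcal B_{t,s}(\mathbf x)$.*

*Proof.* The rows of $S(\mathcal Y)$ are nondecreasing in every coordinate, so rows with equal sums are equal. Apply Lemma 6. ∎

*Time complexity.* The entries of a column lie among $t+s+1\le|\mathcal Y|$ consecutive integers. With counting sort, the algorithm takes $O(r|\mathcal Y|)$ operations once the run lengths have been read.

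### B. Unknown length

Let $M$ be achievable with $H$, as in Theorem 2 or, with constant $H$, Theorem 4.

**Algorithm 2.** *Input:* $\mathcal Y$ and $H(\mathbf x)$. For each distinct row $\mathbf p$ of $S(\mathcal Y)$:

1. Compute $t^*=\max_{\mathbf y\in\mathcal Y}(\phi(\mathbf y)-\mathbf p)^+$ and $s^*=\max_{\mathbf y\in\mathcal Y}(\phi(\mathbf y)-\mathbf p)^-$.
2. Return the word with run lengths $\mathbf p$ if it has the given hint and $|\mathcal Y|>M(t',s')$ for some $t^*\le t'\le T$ and $s^*\le s'\le T$.

In both settings $M\ge N$, so the transmitted word is examined by Lemma 6, and it passes the test. By (3), no other word does.

*Time complexity.* There are at most $r(t+s)+1$ distinct rows. For the hints used above, each costs $O(r|\mathcal Y|)$ operations and one look-up in a precomputed table of size $(T+1)^2$.

## VII. Conclusion

The optimal reconstruction thresholds of the sticky-insdel channels can be met simultaneously by a decoder that knows only the length of the word. For $1\le T\le T_0(r)$, the length modulo 3 is an optimal hint, and Theorem 4 gives the exact cost of having no hint. For $r\ge100$, a bounded amount of side information suffices if and only if $T=O(r^3)$. We have not optimised the constants, and the largest $T$ with $\chi(r,T)=3$ is determined here only up to a constant factor.
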